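\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage[comma]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fm}{\mathsf{m}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\fj}{\mathsf{j}}
\newcommand{\fc}{\mathsf{c}}

\title{Parametric inference for hypoelliptic diffusions\\ from the phase portrait alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Both coordinates of a planar hypoelliptic diffusion are observed at $n+1$ times with step $\Delta$, but the order of the observations is lost. Only their scatter plot in the phase plane is kept. We ask how much of the statistical information survives. When $n\Delta^2\to0$, we construct estimators from the scatter plot which have the same asymptotic covariance as the best known estimators based on the time series. For all designs with $n$ polynomial in $1/\Delta$, we estimate the parameters of the smooth drift, the rough drift and the diffusion coefficient with errors of order $\sqrt{\Delta/n}+\Delta^{3/2}$, $(n\Delta)^{-1/2}+\Delta$ and $n^{-1/2}+\Delta$. These results cover the FitzHugh--Nagumo model. For the linear model we prove that the three rates are minimax up to logarithmic factors, and that the diffusion parameter can be estimated at rate $\sqrt n$ if and only if $n\Delta^2$ stays bounded.
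\end{abstract}

\textit{Keywords:} hypoelliptic diffusions, unordered observations, minimax rates, regeneration, FitzHugh--Nagumo model

\section{Introduction}

Neurons and noisy oscillators are often modelled by planar diffusions in which the noise acts on one coordinate only. Data from such a system are commonly displayed as a phase portrait: the observed states are plotted in the plane, with no record of time. This picture is usually read as an estimate of the invariant law. We show that it contains much more, and that the degeneracy of the noise is the reason.

Consider the system
\begin{equation}\label{eq:system}
\begin{cases}
dX_t=a_1(Z_t;\theta)\,dt,\\
dY_t=a_2(Z_t;\beta)\,dt+b(Z_t;\sigma)\,dW_t,
\end{cases}
\qquad Z_t=(X_t,Y_t)\in\R^2,
\end{equation}
where $W$ is a Brownian motion, $\partial_ya_1\neq0$, and $\vartheta=(\theta,\beta,\sigma)$ is unknown. We write $Z_i$ for the state at time $i\Delta$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. Our aim is to estimate $\vartheta$ from the \emph{portrait}
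\[
\Pi_n=\sum_{i=0}^n\delta_{Z_i},
\]
the step $\Delta$ being known.

For ordered data the problem is well studied. After the works of \citet{PSW} and \citet{ST} on the case $a_1=y$, \citet{DS} and \citet{Mel} treated \eqref{eq:system} and obtained the rates $\sqrt{n/\Delta}$, $\sqrt{n\Delta}$ and $\sqrt n$ for $\theta$, $\beta$ and $\sigma$, under the condition $n\Delta^2\to0$. Under the same condition, \citet{GY} showed that the increments of the two coordinates, used jointly, give smaller variances for $\theta$ and $\sigma$ than either coordinate alone. \citet{IB} then relaxed the condition to $n\Delta^p\to0$ for any $p$. So, for ordered data, $n\Delta^2\to0$ is only a limitation of low-order schemes.

Learning a dynamical system from unordered data was proposed by \citet{HS}. Most methods fit the marginal distribution of the points, as in \citet{Zeng}. For stationary diffusions this leads to the moment conditions of \citet{HSch} and \citet{Kes}. Such conditions cannot separate two parameters with the same invariant law, for instance two values of the friction in a Langevin equation at a given temperature. Other methods try to restore the order; see \citet{Tran} for linear equations with additive noise, and \citet{KNW} for recovery thresholds in the related problem of matching two point clouds. We know of no published efficiency result or minimax rate for the portrait of a hypoelliptic diffusion.

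Our question comes from the covariance matrix of the local linearization scheme of \citet{Mel}. It says that the successor of a point lies in a cell with sides $\Delta^{3/2}$ and $\Delta^{1/2}$. Such a cell contains about $n\Delta^2$ unrelated points of the portrait, against $n\Delta\to\infty$ for an elliptic planar diffusion. This suggests that the design condition of that paper has an intrinsic meaning: it should be the condition under which time labels are superfluous. We confirm this, and we also determine what happens when it fails. The estimation errors are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\theta$ & $\beta$ & $\sigma$\\
\hline
time series & $\sqrt{\Delta/n}$ & $(n\Delta)^{-1/2}$ & $n^{-1/2}$\\
portrait & $\sqrt{\Delta/n}+\Delta^{3/2}$ & $(n\Delta)^{-1/2}+\Delta$ & $n^{-1/2}+\Delta$\\
\hline
\end{tabular}
\end{center}
Theorem \ref{thm:rates} gives the second line. Theorem \ref{thm:clt} shows that the covariance of \citet{GY} is attained from the portrait when $n\Delta^2\to0$. Theorem \ref{thm:lower} and its corollary show that the additional terms are unavoidable, up to logarithms. For $\theta$ and $\sigma$, a portrait is thus worth about $\min(n,\Delta^{-2})$ ordered observations.

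Our estimators do not restore the order. Even when $n\Delta^2\to0$, a proportion $n\Delta^2$ of wrong links may be much larger than the precision $n^{-1/2}$ that we want. Instead we sum a kernel over all pairs of points, and choose it so that the wrong pairs cancel. Using pair correlations in place of tracking is an idea from microscopy \citep{SS}. For the lower bounds we cut the trajectory into independent tours \citep{Num} and exchange pieces of tours without changing the portrait, a move related to the block switches of \citet{DF}. This turns the score into a sum of small degenerate $U$-statistics.

Section \ref{sec:model} lists the assumptions, and Section \ref{sec:discrete} studies sums over pairs. Section \ref{sec:estimation} contains the estimators and the lower bounds. Section \ref{sec:fhn} treats the FitzHugh--Nagumo model, and Section \ref{sec:conclusions} concludes. The proofs are in the Appendix.

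\section{Model and assumptions}\label{sec:model}

The parameter lies in $\Theta=\Theta_1\times\Theta_2\times\Xi$, a product of compact convex sets with non-empty interiors. Throughout,
\begin{equation}\label{eq:design}
\Delta\to0,\qquad n\Delta\to\infty,\qquad n^2\Delta^q\le1\quad\text{for some fixed integer }q\ge2,
\end{equation}
and all statements are for $n$ large enough. Define
\[
g_1=\frac{\sqrt{12}\,\partial_\theta a_1}{b\,\partial_ya_1},\qquad g_2=\frac{\partial_\beta a_2}{b},\qquad g_3=\frac{2\,\partial_\sigma b}{b}.
\]
We make the following assumptions.
\begin{itemize}
\item[\textbf{A1}] The coefficients are $C^\infty$ in $(z,\vartheta)$ for $z\in\R^2$ and $\vartheta$ in a neighbourhood of $\Theta$, with $b>0$ and $\partial_ya_1\ne0$.
\item[\textbf{A2}] For each $\vartheta\in\Theta$ the solution does not explode and has a unique invariant probability $\nu_\vartheta$. This law has full support, and its moments of every order are bounded uniformly in $\vartheta$. The observed process is stationary.
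\item[\textbf{A3}] The functions $b,g_1,g_2,g_3$ have polynomial growth in $z$, uniformly in $\vartheta$.
\item[\textbf{A4}] There is an open disc $O$ such that $a_1>0$ on $\bar O\times\Theta_1$. The maps $\theta\mapsto a_1(\cdot;\theta)$, $\beta\mapsto a_2(\cdot;\beta)$ and $\sigma\mapsto b(\cdot;\sigma)$, with values in $C(\bar O)$, are injective and have injective differentials.
\end{itemize}
No global Lipschitz condition and no mixing rate are required. Assumption (A4) asks for identifiability on a disc that avoids the nullcline $\{a_1=0\}$. It implies that the matrices
\[
I_k(\vartheta)=\nu_\vartheta(g_kg_k^T),\qquad k=1,2,3,
\]
are invertible. Their inverses are the asymptotic covariances obtained by \citet{GY} from ordered data.

The true value is $\vartheta_0=(\theta_0,\beta_0,\sigma_0)$, and omitted parameters are set to it. We allow $\vartheta_0$ to vary with $n$, so all $O_\P$ and $o_\P$ statements are uniform over $\Theta$. The constants $c,C>0$ do not depend on $n$ or $\vartheta_0$. Put
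\[
\nu_n=\Pi_n/n,\qquad m=\lceil1/\Delta\rceil,\qquad r_n=n^{-1/2}+\Delta\le2\sqrt\Delta.
\]
We fix a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

We use the ergodic theorem in the form
\begin{equation}\label{eq:lln}
\nu_n(f)-\nu_{\vartheta_0}(f)=o_\P(1),\qquad f\in C_c(\R^2).
\end{equation}
To see that it is uniform, note that $\nu_\vartheta$, and hence the law of the path, is weakly continuous in $\vartheta$, by tightness and uniqueness. So $e_S(\vartheta)=\E_\vartheta|S^{-1}\int_0^Sf(Z_t)dt-\nu_\vartheta(f)|$ is continuous in $\vartheta$, and it tends to $0$ as $S\to\infty$. If $\vartheta_0\to\vartheta$, cutting $[0,T]$ into blocks of length $S$ gives $\limsup e_T(\vartheta_0)\le e_S(\vartheta)$ for every $S$. The error of the Riemann sum is negligible, because $f$ is uniformly continuous.

\section{Discrete model}\label{sec:discrete}

\subsection{Consecutive observations}

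Let $P_t$ be the transition semigroup and $p_t$ its density. The following estimates are of a known type \citep{DM,Pig}. We need a version which is uniform in the starting point under local assumptions.

\begin{prop}\label{prop:kernel}
Let $K$ be compact, let $f$ be smooth and supported in $K$, and let $z\in\R^2$.
\begin{itemize}
\item[(i)] $p_t(z,z')\le C(t\wedge1)^{-2}$ for $z'\in K$ and $t>0$.
\item[(ii)] $|P_t\partial_x^qf(z)|^2\le Ct^{-3q}\big(P_tf^2(z)+\int f^2\big)$ for $t\le2$.
\item[(iii)] If $z,z'\in K$, $t\le2$ and $|x'-x-ta_1(z)|\ge ct$, then $p_t(z,z')\le C$, where $C$ depends on $c$.
\end{itemize}
\end{prop}

For two points $z,z'$, define the normalized increment
\[
U_\theta(z,z')=\Big(\frac{x'-x-\Delta a_1(z;\theta)}{\Delta^{3/2}},\ \frac{y'-y}{\Delta^{1/2}}\Big)=(u_1,u_2)
\]
and the residual $\eta_{\theta,\sigma}(z,z')=(\eta_1,\eta_2)$, where
\begin{equation}\label{eq:eta}
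\eta_1=\frac{\sqrt{12}}{b\,\partial_ya_1}\Big[u_1-\tfrac12u_2\,\partial_ya_1-\sqrt\Delta\big(\tfrac12a_1\partial_xa_1+\tfrac14b^2\partial_y^2a_1\big)\Big],\qquad\eta_2=\frac{u_2}b.
\end{equation}
The coefficients are evaluated at $(z;\theta,\sigma)$, so the residual does not involve $\beta$. Let $\phi_k(z,\cdot;\theta,\sigma)$ be the centred Gaussian density with covariance
\[
b^2\begin{pmatrix}k^3(\partial_ya_1)^2/3&k^2\partial_ya_1/2\\k^2\partial_ya_1/2&k\end{pmatrix}.
\]
For $k=1$ this is the rescaled covariance of the local linearization scheme. We write $\mathcal N$ for the standard Gaussian law on $\R^2$.

\begin{prop}\label{prop:expansion}
The following holds uniformly for $z$ in a compact set.
\begin{itemize}
\item[(i)] For fixed $k$ and bounded Lipschitz $f$,
\[
\Big|\E_zf\Big(\frac{X_k-x-k\Delta a_1(z)}{\Delta^{3/2}},\frac{Y_k-y}{\Delta^{1/2}}\Big)-\int f\phi_k(z,\cdot)\Big|\le C\sqrt\Delta\,(\|f\|_\infty+\operatorname{Lip}f).
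\]
\item[(ii)] If $\psi\in C_c^\infty(\R^2)$ is orthogonal in $L^2(\mathcal N)$ to $1$, to $\eta_2$ and to the Hermite polynomials of degree three, then $\E_z\psi(\eta_{\theta_0,\sigma_0}(z,Z_1))=O(\Delta)$.
\end{itemize}
\end{prop}

\subsection{Sums over all pairs}

Any sum $\sum_{i\ne j}G(Z_i,U_\theta(Z_i,Z_j))$ is a function of the portrait. We want it to be close to the sum over $j=i+1$. Call a smooth compactly supported function $G(z,u)$, or $G(u)$, \emph{balanced} if
\[
\int u_1^k\,G\,du_1=0\qquad\text{for }0\le k<3q.
\]
Balancing costs little. Fix $\kappa\in C_c^\infty(-1,1)$ with $\int\kappa=1$ and $\int s^k\kappa(s)ds=0$ for $1\le k<3q$. For any smooth compactly supported $G$ and any $R\ge1$, the function
\begin{equation}\label{eq:sharp}
G^\sharp(z,u)=G(z,u)-\int G(z,u_1-Rs,u_2)\kappa(s)\,ds
\end{equation}
is balanced, and $|G^\sharp-G|\le CR^{-1}\sup\int|G|du_1$.

\begin{prop}\label{prop:pairs}
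Let $K$ be compact and $1\le R\le3\log(1/\Delta)$.
\begin{itemize}
\item[(i)] Let $G$ be balanced and supported in $K\times[-R,R]^2$, with $\|G\|_{C^{3q}}\le1$. For $\theta\in\Theta_1$, the sum $S=\sum_{|i-j|\ge m}G(Z_i,U_\theta(Z_i,Z_j))$ satisfies
\[
\|S\|_2\le CR^Cn\Delta,\qquad\|S\|_p\le C_pR^Cnr_n\quad(p\ge2).
\]
\item[(ii)] Fix $c>0$. The expected number of pairs with $0<|i-j|<m$, $j\ne i+1$, $Z_i\in K$, $|a_1(Z_i;\theta_0)|\ge c$ and $U_{\theta_0}(Z_i,Z_j)\in[-R,R]^2$ is at most $CR^2n\Delta$.
\item[(iii)] There is a constant $k_0$ with the following property. The expected number of pairs with $0<|i-j|<m$, $j-i\notin\{1,\dots,k_0\}$, $Z_i\in\bar O$ and $U_\theta(Z_i,Z_j)\in[-R,R]^2$ for some $\theta\in\Theta_1$ is at most $CRn\sqrt\Delta$.
\end{itemize}
\end{prop}

For fixed $R$ the wrong pairs therefore contribute $O_\P(n\Delta)$. This is negligible beside the fluctuation $\sqrt n$ of the consecutive pairs exactly when $n\Delta^2\to0$.

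\section{Parameter estimation}\label{sec:estimation}

The estimator is built in three steps. A contrast first locates $(\theta,\sigma)$ well enough to know in which cell to look for a successor. Estimating equations then refine this value. Finally, $\beta$ is obtained from sums over single points. The error in $(\theta,\sigma)$ is measured by
\[
v=(v_1,v_3)=\big(\Delta^{-1/2}(\theta-\theta_0),\ \sigma-\sigma_0\big).
\]

\subsection{Contrast estimator}

Let $w_0\ge0$ be smooth, with $\{w_0>0\}=O$. Take $R=\log(1/\Delta)$, here and in \eqref{eq:sharp}, and put
\[
G_{\theta,\sigma}(z,u)=w_0(z)\chi(|u|/R)\frac{\phi_1(z,u;\theta,\sigma)}{\|\phi_1(z,\cdot;\theta,\sigma)\|_{L^2}},\qquad
\mathcal L_n(\theta,\sigma)=\frac1n\sum_{i\ne j}G^\sharp_{\theta,\sigma}\big(Z_i,U_\theta(Z_i,Z_j)\big).
\]
Let $(\tilde\theta,\tilde\sigma)$ maximize $\mathcal L_n$ over $\Theta_1\times\Xi$. This contrast uses the spherical score \citep{GR} in place of the log-likelihood. It may have secondary peaks where $a_1(\cdot;\theta)=k\,a_1(\cdot;\theta_0)$, which come from the pairs at lag $k$. The normalization in $L^2$ makes these peaks lower than the true one.

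\begin{lemma}\label{lem:pilot}
Under (A1)--(A4), $\Delta^{-1/2}(\tilde\theta-\theta_0)=o_\P(1)$ and $\tilde\sigma-\sigma_0=o_\P(1)$.
\end{lemma}

\subsection{Estimating equations}

Fix a large integer $\ell$, and let $w_\ell(z;\theta)=\chi(|z|/\ell)\big(1-\chi(\ell a_1(z;\theta))\big)$. Choose balanced functions $\psi_1,\psi_3\in C_c^\infty(\R^2)$ such that
\begin{equation}\label{eq:psi}
\psi_1(\eta)-\eta_1\qquad\text{and}\qquad\psi_3(\eta)-\tfrac12(|\eta|^2-2)
\end{equation}
have norm at most $1/\ell$ in $L^2(\mathcal N)$ and are orthogonal to all polynomials of degree at most three. Such functions exist. By \eqref{eq:sharp}, the balanced functions form a dense subspace of $L^2(\mathcal N)$. Its projection on these polynomials is therefore onto, and a good approximation can be slightly corrected to meet the finitely many constraints.

For $k=1,3$, with $w_\ell$ and $g_k$ evaluated at $(\theta,\sigma)$, define
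\[
\Psi_k(\theta,\sigma)=\frac1n\sum_{i\ne j}(w_\ell g_k)(Z_i)\,\psi_k\big(\eta_{\theta,\sigma}(Z_i,Z_j)\big),\qquad
\Gamma_k(\theta,\sigma)=\nu_n(w_\ell g_kg_k^T).
\]
The estimator $(\hat\theta,\hat\sigma)$ is obtained from $(\tilde\theta,\tilde\sigma)$ by $n$ iterations of the map
\begin{equation}\label{eq:newton}
(\theta,\sigma)\longmapsto\big(\theta+\sqrt\Delta\,\Gamma_1^{-1}\Psi_1,\ \sigma+\Gamma_3^{-1}\Psi_3\big).
\end{equation}
Whenever a step is undefined, the estimator is given an arbitrary value.

\begin{lemma}\label{lem:newton}
Assume (A1)--(A4) and let $\ell$ be large enough. Put $\eta^i=\eta_{\theta_0,\sigma_0}(Z_i,Z_{i+1})$ and
\[
M_k=\frac1n\sum_{i<n}(w_\ell g_k)(Z_i)\big(\psi_k(\eta^i)-\E[\psi_k(\eta^i)\mid Z_i]\big).
\]
Then the error of $(\hat\theta,\hat\sigma)$ satisfies $\hat v_k=\Gamma_k(\theta_0,\sigma_0)^{-1}M_k+O_\P(\Delta)$ for $k=1,3$.
\end{lemma}

For $\beta$ we use the moment conditions of \citet{HSch}. Let $\Phi_1,\Phi_2,\dots\in C_c^\infty(\R^2)$ be linearly independent, with span dense in $C_c^\infty(\R^2)$ for the $C^1$ norm, and let $\Phi=(\Phi_1,\dots,\Phi_\ell)^T$. With the generator $\mathcal A_\vartheta=a_1\partial_x+a_2\partial_y+\frac12b^2\partial_y^2$, put
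\[
\Psi_2(\beta)=\nu_n\big(\mathcal A_{\hat\theta,\beta,\hat\sigma}\Phi\big),\qquad
\hat V=\nu_n\big(b^2(\cdot;\hat\sigma)\,\partial_y\Phi\,\partial_y\Phi^T\big),\qquad
\hat\beta=\underset{\beta\in\Theta_2}{\arg\min}\ \Psi_2(\beta)^T\hat V^{-1}\Psi_2(\beta).
\]
All three estimators are functions of $\Pi_n$.

\begin{theorem}\label{thm:rates}
Assume (A1)--(A4) and \eqref{eq:design}, and let $\ell$ be fixed and large enough. Then, uniformly in $\vartheta_0\in\Theta$,
\[
\hat\theta-\theta_0=O_\P\Big(\sqrt{\tfrac\Delta n}+\Delta^{3/2}\Big),\qquad
\hat\beta-\beta_0=O_\P\Big(\tfrac1{\sqrt{n\Delta}}+\Delta\Big),\qquad
\hat\sigma-\sigma_0=O_\P\Big(\tfrac1{\sqrt n}+\Delta\Big).
\]
\end{theorem}

In particular, all parameters are estimated consistently even when every cell contains a growing number of wrong candidates.

\begin{theorem}\label{thm:clt}
Assume (A1)--(A4), $n\Delta\to\infty$ and $n\Delta^2\to0$. There is a sequence $\ell_n\to\infty$, which depends only on the model and the design, such that the estimators with $\ell=\ell_n$ satisfy, for every fixed $\vartheta_0$ in the interior of $\Theta$,
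\[
\Big(\sqrt{\tfrac n\Delta}(\hat\theta-\theta_0),\ \sqrt{n\Delta}(\hat\beta-\beta_0),\ \sqrt n(\hat\sigma-\sigma_0)\Big)
\overset{\mathcal D}{\longrightarrow}\mathcal N\big(0,\operatorname{diag}(I_1^{-1},I_2^{-1},I_3^{-1})\big).
\]
\end{theorem}

\subsection{Lower bounds}

Consider the linear model
\begin{equation}\label{eq:linear}
dX_t=\theta Y_t\,dt,\qquad dY_t=-(\beta_1X_t+\beta_2Y_t)\,dt+\sigma\,dW_t,\qquad\Theta=[1,2]^4.
\end{equation}
It satisfies (A1)--(A4), with $\bar O$ in the open upper half-plane. It contains the damped oscillators
\begin{equation}\label{eq:osc}
\theta=\beta_1=\lambda,\qquad\beta_2=\gamma,\qquad\sigma=\sqrt{2\gamma},\qquad(\lambda,\gamma)\in[1,2]^2,
\end{equation}
which all have the invariant law $\mathcal N$. The next theorem bounds the speed, in total variation, at which the law of the portrait moves within this family.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:design}. In the family \eqref{eq:osc}, every measurable $F$ with $|F|\le1$ satisfies
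\begin{align*}
|\partial_\lambda\E_{\lambda,\gamma}F(\Pi_n)|&\le C\min\big(\sqrt{n/\Delta},\ \Delta^{-3/2}\log n\big),\\
|\partial_\gamma\E_{\lambda,\gamma}F(\Pi_n)|&\le C\min\big(\sqrt n,\ \Delta^{-1}\sqrt{\log(2+n\Delta^2)}\big).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:minimax}
Assume \eqref{eq:design} and put $\Lambda_n=\sqrt{\log(2+n\Delta^2)}$. In the model \eqref{eq:linear} there is $c>0$ such that, for any estimators based on $\Pi_n$, each of the events
\[
|\hat\theta-\theta|\ge c\Big(\sqrt{\tfrac\Delta n}+\tfrac{\Delta^{3/2}}{\log n}\Big),\qquad
|\hat\beta-\beta|\ge c\Big(\tfrac1{\sqrt{n\Delta}}+\tfrac\Delta{\Lambda_n}\Big),\qquad
|\hat\sigma-\sigma|\ge c\Big(\tfrac1{\sqrt n}+\tfrac\Delta{\Lambda_n}\Big)
\]
has $\P_\vartheta$-probability at least $1/4$ for some $\vartheta\in\Theta$. In particular, $\sigma$ can be estimated from the portrait at rate $\sqrt n$, uniformly over $\Theta$, if and only if $n\Delta^2$ is bounded.
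\end{corollary}

\begin{proof}
If two laws are within $1/2$ in total variation, then under one of them any estimator errs by at least half the distance between the parameters, with probability at least $1/4$. By Theorem \ref{thm:lower}, varying $\lambda$ gives the bound for $\theta$. Varying $\gamma$ gives the bound for $\sigma$ and the term $\Delta/\Lambda_n$ for $\beta$. If $\beta_2$ alone is moved by $s$, Girsanov's theorem bounds the Kullback divergence of the continuous stationary paths by $C(1+T)s^2$, which gives the term $(n\Delta)^{-1/2}$. The last assertion follows from Theorem \ref{thm:rates}, since $\sqrt n\Delta/\Lambda_n$ is bounded exactly when $n\Delta^2$ is.
\end{proof}

\section{The FitzHugh--Nagumo model}\label{sec:fhn}

The neuronal model studied by \citet{Mel} is
\[
dX_t=\theta(X_t-X_t^3-Y_t-s)\,dt,\qquad dY_t=(\beta_1X_t-Y_t+\beta_2)\,dt+\sigma\,dW_t,
\]
where $s$ is known, $1/\theta$ is the time scale, and $\Theta_1,\Xi\subset(0,\infty)$. Assumptions (A1) and (A3) are clear, and (A4) holds for any closed disc strictly below the cubic nullcline. For (A2), the inequality $\mathcal A_\vartheta|z|^2\le C-|z|^2$ and the additive noise give non-explosion and invariant laws with uniformly bounded moments. The associated control system can follow any smooth path $x(\cdot)$, by taking $y=x-x^3-s-\dot x/\theta$. Together with hypoellipticity, this gives uniqueness and full support; see also \citet{LS}.

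Theorems \ref{thm:rates} and \ref{thm:clt} therefore apply, without truncating the cubic term. If $n\Delta^2\to0$, the portrait yields the asymptotic variances
\[
\frac{\sigma^2\theta^2}{12\,\nu_\vartheta\big((x-x^3-y-s)^2\big)}\quad\text{for }\theta,\qquad\frac{\sigma^2}4\quad\text{for }\sigma.
\]
The second is half the variance of the usual estimator based on the quadratic variation of $Y$, although that estimator knows the order of the observations.

\section{Conclusions}\label{sec:conclusions}

The condition $n\Delta^2\to0$ entered the theory of \eqref{eq:system} as a way to control a discretization error. For the phase portrait it marks a real threshold. Below it, the best known asymptotic covariance is attained without time labels. Above it, consistent estimation remains possible, but in the linear model the minimax errors for $\theta$ and $\sigma$ no longer decrease with $n$, up to logarithms.

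The lower bounds are proved for the linear model only, and we do not know whether their logarithmic factors are needed. The sequence $\ell_n$ in Theorem \ref{thm:clt} comes from a diagonal argument and is not explicit. We have not studied the estimators numerically.

\section{Appendix}

\subsection{Properties of the transitions}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Take closed discs $K_1,K_2$ with $K\subset\operatorname{int}K_1$ and $K_1\subset\operatorname{int}K_2$. Modify the coefficients outside $K_2$ so that all their derivatives of positive order are bounded, and $b$ and $|\partial_ya_1|$ are bounded above and below. Let $\tilde P_t$ and $\tilde p_t$ refer to the modified equation.

\textbf{The modified equation.} Start it from $z\in K_2$. For $t\le2$ and $s\in[0,1]$, put $\epsilon=\sqrt t$ and
\[
F_s=\big(\epsilon^{-3}(X_{st}-x-sta_1(z)),\ \epsilon^{-1}(Y_{st}-y)\big).
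\]
In terms of a rescaled Brownian motion $\bar W$,
\begin{equation}\label{eq:rescaled}
dF^1_s=\epsilon^{-1}\big(a_1(Z_{st})-a_1(z)\big)ds,\qquad dF^2_s=\epsilon a_2(Z_{st})ds+b(Z_{st})d\bar W_s,
\end{equation}
where $Z_{st}=(x+\epsilon^2sa_1(z)+\epsilon^3F_s^1,\ y+\epsilon F_s^2)$. As functions of $F$, these coefficients are uniformly bounded at $0$ and have uniformly bounded derivatives. So all Malliavin--Sobolev norms of $F_1$ are uniformly bounded.

The linear equation for the Malliavin derivative gives, for $s\le t$ and every $p$,
\[
\frac{\mathrm D_sZ_t}{b(Z_s)}=\Big((t-s)\partial_ya_1(Z_t)+O_{L^p}\big((t-s)^{3/2}\big),\ 1+O_{L^p}\big((t-s)^{1/2}\big)\Big).
\]
Let $\tau\in(0,1]$, and keep only the times $s\in[t-\tau t,t]$ in the Malliavin matrix of $F_1$. The form $\int_0^1(e_1r\,\partial_ya_1+e_2)^2dr$ is uniformly positive definite in $(e_1,e_2)$. Hence the smallest eigenvalue of the matrix is at least $\tau^3(c-O_{L^p}(\tau))$. It is thus below $c\tau^3/2$ with probability at most $C_p\tau^p$, and all its inverse moments are bounded.

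These two bounds give \citep[Propositions 2.1.4 and 2.1.5]{Nua} an identity $\E[\partial_1^qf(F_1)]=\E[f(F_1)H]$ with $\|H\|_2\le C$. They also show that the density of $F_1$ stays in a bounded subset of the Schwartz space. Therefore
\begin{equation}\label{eq:tilde}
|\tilde P_t\partial_x^qf(z)|^2\le Ct^{-3q}\tilde P_tf^2(z),\qquad
|\nabla_{z'}^k\tilde p_t(z,z')|\le\frac{C_{k,p}\,t^{-2-3k/2}}{\big(1+\frac{|x'-x-ta_1(z)|}{t^{3/2}}+\frac{|y'-y|}{t^{1/2}}\big)^p}.
\end{equation}
In particular, all derivatives of $\tilde p_t(z,\cdot)$ are bounded at a fixed positive distance from $z$, uniformly in $t\le2$.

\textbf{Localization.} Let $\tau$ be the exit time from $\operatorname{int}K_2$. The process killed at $\tau$ is the same for both equations, and its density is
\[
p^\dagger_t(z,\cdot)=\tilde p_t(z,\cdot)-\E_z[\tilde p_{t-\tau}(Z_\tau,\cdot);\tau<t].
\]
Let $s_1$ be the first time in $K_1$, and let $s_{l+1}$ be the first time in $K_1$ after the first visit to $\partial K_2$ that follows $s_l$. Near $K$, the strong Markov property gives
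\[
p_t(z,\cdot)=\sum_l\E_z[p^\dagger_{t-s_l}(Z_{s_l},\cdot);s_l<t].
\]
Given the past, each passage from $K_1$ to $\partial K_2$ lasts at least $c$ with probability at least $1/2$. So $\sum_l\P_z(s_l<2)\le C$. Also, $Z_{s_l}\in\partial K_1$ whenever $s_l>0$. It follows that $p_t(z,\cdot)-\one_{K_1}(z)\tilde p_t(z,\cdot)$ is bounded near $K$, with all its derivatives, uniformly in $z\in\R^2$ and $t\le2$. With \eqref{eq:tilde}, this proves the three claims for $t\le2$. The Markov property extends (i) to larger $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
Up to time $k\Delta$, the original and modified processes coincide outside an event whose probability is smaller than any power of $\Delta$. Taylor's formula in \eqref{eq:rescaled} gives, with the coefficients evaluated at $z$,
\begin{align*}
F_s^2&=b\bar W_s+\epsilon\Big(a_2s+b\,\partial_yb\int_0^s\bar Wd\bar W\Big)+O_{L^p}(\epsilon^2),\\
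F_1^1&=\int_0^1\Big(\partial_ya_1F_s^2+\epsilon\big(s\,a_1\partial_xa_1+\tfrac12b^2\partial_y^2a_1\bar W_s^2\big)\Big)ds+O_{L^p}(\epsilon^2).
\end{align*}
The leading terms, with $t=k\Delta$, give (i). For $t=\Delta$, substitution in \eqref{eq:eta} gives
\begin{equation}\label{eq:etaexp}
\eta_{\theta_0,\sigma_0}(z,Z_1)=N+\sqrt\Delta\,\big(Q+(0,a_2/b)\big)+O_{L^p}(\Delta).
\end{equation}
Here $N=\big(\sqrt{12}(\int_0^1\bar W_sds-\bar W_1/2),\bar W_1\big)$ has law $\mathcal N$, and the components of $Q$ lie in the second Wiener chaos. Thus
\[
\E_z\psi(\eta)=\E\psi(N)+\sqrt\Delta\,\E\big[\nabla\psi(N)\cdot\big(\E[Q\mid N]+(0,a_2/b)\big)\big]+O(\Delta).
\]
The components of $\E[Q\mid N]$ are combinations of Hermite polynomials of degree two. After Gaussian integration by parts, the term of order $\sqrt\Delta$ pairs $\psi$ with $N_2$ and with Hermite polynomials of degree three. So it vanishes, as does $\E\psi(N)$.
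\end{proof}

\subsection{Cancellation of the wrong pairs}

Extend the process to negative times by stationarity, and let $\mathcal F_j$ be its past at time $j\Delta$. Write $\delta=\Delta^{3/2}\partial_x$.

\begin{lemma}\label{lem:decouple}
Let $f_0,\dots,f_n$ be random smooth functions supported in a fixed compact set. Suppose that $f_j$ is $\mathcal F_{j-m}$-measurable and $|f_j|\le A$. Put $\zeta_j=f_j(Z_j)^2+(\delta^qf_j)(Z_j)^2+\int f_j^2$. Then, for $p\ge2$,
\[
\Big\|\sum_j\delta^qf_j(Z_j)\Big\|_p\le C_p\Big\|\sum_j\zeta_j\Big\|_{p/2}^{1/2}+CAn\Delta^{3q/2}.
\]
\end{lemma}

\begin{proof}
For $0\le r\le m$, let $\xi_{j,r}=\E[\delta^qf_j(Z_j)\mid\mathcal F_{j-r}]=P_{r\Delta}\delta^qf_j(Z_{j-r})$. Proposition \ref{prop:kernel}(ii) gives
\[
\xi_{j,r}^2\le C(1+r)^{-3q}\,\E[\zeta_j\mid\mathcal F_{j-r}],\qquad|\xi_{j,m}|\le CA\Delta^{3q/2}.
\]
For fixed $r<m$, the variables $\xi_{j,r}-\xi_{j,r+1}$ are martingale differences in $j$. We apply Burkholder's inequality, and then the convexity inequality $\|\sum_j\E[\zeta_j\mid\mathcal F_{j-r}]\|_{p/2}\le C_p\|\sum_j\zeta_j\|_{p/2}$, which holds for all non-negative $\zeta_j$ \citep{Bur}. This gives
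\[
\Big\|\sum_j(\xi_{j,r}-\xi_{j,r+1})\Big\|_p\le C_p(1+r)^{-3q/2}\Big\|\sum_j\zeta_j\Big\|_{p/2}^{1/2}.
\]
It remains to sum over $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
(i) Since $G$ is balanced, $G=\partial_{u_1}^{3q}H$, where $H$ is supported in $K\times[-R,R]^2$ and $\|H\|_{C^{3q}}\le CR^C$. Let $\delta'=\Delta^{3/2}\partial_{x'}$. On functions of the form $H(z,U_\theta(z,z'))$, the operator $\delta'$ acts as $\partial_{u_1}$, and $\delta+\delta'$ acts as $\Delta(\sqrt\Delta\,\partial_x-\partial_xa_1\,\partial_{u_1})$. Expand $(\delta')^{2q}=((\delta+\delta')-\delta)^{2q}$. Each term contains either $\delta^q$ or $(\delta+\delta')^q$, so
\[
G(z,U_\theta(z,z'))=\delta^q(\delta')^qh(z,z')+O(R^C\Delta^q).
\]
Here $h$ is supported in $\{z\in K,\ U_\theta\in[-R,R]^2\}$, and $|\delta^k(\delta')^lh|\le CR^C$ for $k,l\le q$. By \eqref{eq:design}, the remainder contributes at most $CR^C$ to $S$.

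The support of $h$ lies in a fixed compact set. Its sections at fixed $z$ have area at most $CR^2\Delta^2$. The same holds at fixed $z'$, because $x\mapsto x+\Delta a_1(x,y;\theta)$ has derivative at least $1/2$ on a disc containing $K$. The two variables now play the same role, so we treat only the pairs with $i\le j-m$. Their sum is
\[
\sum_j(\delta')^qf_j(Z_j),\qquad\text{where}\quad f_j(z')=\sum_{0\le i\le j-m}\delta^qh(Z_i,z').
\]

Fix $z'$, and let $V$ be the number of visits of $Z_0,\dots,Z_n$ to the section at $z'$. By Proposition \ref{prop:kernel}(i), $\E V\le CR^2n\Delta^2$ and
\[
\sup_z\E_zV\le1+CR^2\Delta^2\sum_{k=1}^n(k\Delta\wedge1)^{-2}\le CR^2(1+n\Delta^2).
\]
The Markov property gives $\E V^k\le k!(\sup_z\E_zV)^k$. Apply Lemma \ref{lem:decouple} to the deterministic function $(\delta')^lh(\cdot,z')$, for $l=0$ and $l=q$. We obtain
\[
\|(\delta')^lf_j(z')\|_2^2\le CR^Cn\Delta^2,\qquad\|(\delta')^lf_j(z')\|_p^2\le C_pR^C(1+n\Delta^2).
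\]
Given $\mathcal F_{j-m}$, the density of $Z_j$ is bounded on compact sets. So the variables $\zeta_j$ associated with the $f_j$ obey the same two bounds, in $L^1$ and $L^{p/2}$ respectively. A second application of Lemma \ref{lem:decouple}, with $A=CR^Cn$, proves (i).

(ii) Write $(Z_i,Z_j)=(z,z')$ and $t=|i-j|\Delta$. For the pairs considered, $x'-x=\Delta(a_1(z)+o(1))$ and $a_1(z')=a_1(z)+o(1)$. If $j\ge i+2$, then $|x'-x-ta_1(z)|\ge ct$. If $j<i$, then $|x-x'-ta_1(z')|\ge ct$. In both cases Proposition \ref{prop:kernel}(i) and (iii) bound the joint density of $(Z_i,Z_j)$ by $C$. The set of admissible $(z,z')$ has volume at most $CR^2\Delta^2$, and there are at most $Cn/\Delta$ pairs of indices.

(iii) Now $0<x'-x\le C\Delta$ and $|y'-y|\le R\sqrt\Delta$, while $a_1(z)$ and $a_1(z')$ are at least $c$. The two inequalities used in (ii) therefore hold for $j-i>k_0$, with $k_0$ large, and for $j<i$. The admissible set has volume at most $CR\Delta^{3/2}$.
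\end{proof}

\subsection{Consistency and asymptotic normality}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
We use $v$ as the parameter. It ranges over a convex set which satisfies a uniform cone condition and has volume at most $\Delta^{-C}$. The kernel $G^\sharp_{\theta,\sigma}(z,U_\theta)$ and its first derivatives in $v$ are balanced functions of $(z,U_\theta)$. They have bounded derivatives and are supported in $\bar O\times[-3R,3R]^2$. By Proposition \ref{prop:pairs}(i) and the embedding $W^{1,p}\subset L^\infty$, the pairs with $|i-j|\ge m$ contribute $O_\P(\Delta^{-C/p}R^Cr_n)$ to $\mathcal L_n$, uniformly in $v$. This is $o_\P(1)$ for large $p$. By Proposition \ref{prop:pairs}(iii), only the lags $j-i=k\in\{1,\dots,k_0\}$ remain.

For these lags, replacing $G^\sharp$ by $G$ costs $O(1/R)$. Replacing each term by its conditional mean given $Z_i$ costs $O_\P(\Delta^{-C/p}n^{-1/2})$. This follows from Burkholder's inequality along the residue classes of $i$ modulo $k$, and from the same embedding. Proposition \ref{prop:expansion}(i) now gives, uniformly in $v$,
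\[
\mathcal L_n(\theta,\sigma)=\nu_n\Big(w_0\sum_{k=1}^{k_0}h_k\Big)+o_\P(1),\qquad
h_k(z)=\int\frac{\phi_1(z,u;\theta,\sigma)}{\|\phi_1(z,\cdot;\theta,\sigma)\|_{L^2}}\,\phi_k\big(z,u-(s_k(z),0)\big)\,du,
\]
where $s_k(z)=\Delta^{-1/2}(ka_1(z;\theta_0)-a_1(z;\theta))$.

The shifts $s_k(z)$ are at least $c\Delta^{-1/2}$ apart, so $\sum_kh_k=\max_kh_k+o(1)$ uniformly. Put $h_*(z)=\|\phi_1(z,\cdot;\theta_0,\sigma_0)\|_{L^2}$. The Cauchy--Schwarz inequality gives $h_k\le\|\phi_k\|_{L^2}=h_*/k$, and $h_1=h_*$ at $v=0$. Equality $h_1(z)=h_*(z)$ forces
\[
f(z):=|s_1(z)|+|b(z;\sigma)-b(z;\sigma_0)|=0.
\]
The covariance matrices range over a compact set, and $h_1\to0$ as $|s_1|\to\infty$. Hence for each $\epsilon>0$ there is $\epsilon'>0$ such that $f(z)\ge\epsilon$ implies $\max_kh_k(z)\le h_*(z)-\epsilon'$.

By (A4) and compactness, $\sup_{\bar O}f\ge c|v|$. The Lipschitz constant of $f$ is at most $C|v|$. So $f\ge c|v|/2$ on one disc of a fixed finite family of discs inside $O$. By \eqref{eq:lln} and full support, $w_0\nu_n$ gives mass at least $c$ to each of these discs, with probability tending to one. Consequently, for each $\epsilon>0$, we have $\sup_{|v|\ge\epsilon}\mathcal L_n<\mathcal L_n(\theta_0,\sigma_0)$ with probability tending to one.
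\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:newton}]
Constants may now depend on $\ell$. We take $\ell$ so large that $w_\ell=1$ on $O$, and we let $v$ range over a small fixed ball. By \eqref{eq:lln} and (A4), $\Gamma_k(v)^{-1}$ and its derivative in $v$ are $O_\P(1)$ uniformly.

We have $U_\theta=U_{\theta_0}+(s_1(z),0)$, where $s_1$ has bounded derivatives in $(z,v)$ on compact sets. Moreover, $\eta_1$ is affine in $u_1$ and $\eta_2$ does not involve $u_1$. So the kernel of $\Psi_k$ and all its derivatives in $v$ are balanced functions of $(z,U_{\theta_0})$. They have bounded derivatives, and their supports lie in a fixed compact set and in $\{|a_1(z;\theta_0)|\ge1/(2\ell)\}$. We apply Proposition \ref{prop:pairs}(i) and (ii) with fixed $R$, and the embedding $W^{j,1}\subset L^\infty$ for large $j$. The pairs that are not of the form $(i,i+1)$ then contribute $O_\P(\Delta)$ to $\Psi_k$, uniformly in $v$.

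Next consider $h_k(z,v)=\E_z\psi_k(\eta_{\theta,\sigma}(z,Z_1))$. Its second derivatives in $v$ are bounded, and $h_k(z,0)=O(\Delta)$ by Proposition \ref{prop:expansion}(ii). At $v=0$, on the support of $\psi_k$,
\[
\partial_{v_1}\eta_1=-g_1+O(\sqrt\Delta),\qquad\partial_{v_1}\eta_2=0,\qquad\partial_{v_3}\eta_l=-\tfrac12\eta_lg_3+O(\sqrt\Delta).
\]
By \eqref{eq:psi} and Gaussian integration by parts,
\[
\E\,\partial_1\psi_k(N)=\E[N_1\psi_k(N)]=\one_{k=1},\qquad\E[N\cdot\nabla\psi_k(N)]=\E[(|N|^2-2)\psi_k(N)]=2\,\one_{k=3}.
\]
Using \eqref{eq:etaexp} and $2\sqrt\Delta|v|\le\Delta+|v|^2$, we get $h_k(z,v)=-g_k(z)^Tv_k+O(\Delta+|v|^2)$.

The martingale part of the sum over consecutive pairs equals $M_k$ at $v=0$. Its gradient in $v$ is $O_\P(n^{-1/2})$ uniformly, by the same embedding. Since $1/n\le\Delta$, we conclude that, uniformly in $v$,
\[
\Psi_k(v)=M_k-\Gamma_k(v)v_k+O_\P(1)(\Delta+|v|^2).
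\]
As $M_k=O_\P(n^{-1/2})$, the map \eqref{eq:newton} sends $v$ to a point $v'$ with
\begin{equation}\label{eq:step}
v'_k=\Gamma_k(0)^{-1}M_k+O_\P(1)(\Delta+|v|^2).
\end{equation}
In particular, $|v'|\le A(r_n+|v|^2)$ with $A=O_\P(1)$. The starting point is $o_\P(1)$ by Lemma \ref{lem:pilot}. So, with probability tending to one, all iterates stay in the ball and satisfy $|v|\le1/(2A)$ and $|v'|\le Ar_n+|v|/2$. After $n-1$ steps we have $v=O_\P(r_n)$. One more use of \eqref{eq:step} proves the lemma, because $r_n^2\le4\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Lemma \ref{lem:newton} gives $\hat v=O_\P(r_n)$, which is the claim for $\theta$ and $\sigma$. For $\beta$, we first note that
\begin{equation}\label{eq:total}
f\in L^1(\nu_\vartheta)\ \text{ and }\ \nu_\vartheta(f\,\partial_y\Phi_k)=0\ \text{ for all }k\quad\Longrightarrow\quad f=0\quad\nu_\vartheta\text{-a.e.}
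\end{equation}
Indeed, the finite signed measure $f\nu_\vartheta$ is then invariant under translations in $y$, so it is zero.

Consider the compact set of triples $(\vartheta_0,\beta,e)$ with $|e|=1$ and $\beta-\beta_0=|\beta-\beta_0|e$. For each triple, the function $f=\int_0^1e^T\partial_\beta a_2(\cdot;\beta_0+s(\beta-\beta_0))ds$ is integrable by (A3) and non-zero by (A4). By \eqref{eq:total}, $\nu_{\vartheta_0}(f\,\partial_y\Phi_k)\ne0$ for some $k$, and this persists for nearby triples. By compactness, for $\ell$ large,
\begin{equation}\label{eq:sep}
\big|\nu_{\vartheta_0}\big((a_2(\cdot;\beta)-a_2(\cdot;\beta_0))\partial_y\Phi\big)\big|\ge c|\beta-\beta_0|\qquad\text{for all }\vartheta_0,\beta.
\end{equation}
The functions $f\,\partial_y\Phi$ form a compact family. By \eqref{eq:lln}, the bound \eqref{eq:sep} also holds for $\nu_n$, with constant $c/2$ and probability tending to one.

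For $f\in C_c^\infty$, It\^o's formula gives $\nu_n(f)=T^{-1}\int_0^Tf(Z_t)dt+O_{L^2}(\Delta)$. We apply this to $f=\mathcal A_{\vartheta_0}\Phi$, and then apply It\^o's formula to $\Phi$. Since $(\hat\theta,\hat\sigma)$ has error $O_\P(r_n)$,
\begin{equation}\label{eq:psi2}
\Psi_2(\beta)=\nu_n\big((a_2(\cdot;\beta)-a_2(\cdot;\beta_0))\partial_y\Phi\big)-\frac1T\int_0^T(b\,\partial_y\Phi)(Z_t)\,dW_t+O_\P(T^{-1}+r_n),
\end{equation}
where the remainder does not depend on $\beta$. Both $\hat V$ and $\hat V^{-1}$ are $O_\P(1)$. Hence $|\Psi_2(\hat\beta)|\le O_\P(1)|\Psi_2(\beta_0)|=O_\P(T^{-1/2}+\Delta)$, and \eqref{eq:sep} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Condition \eqref{eq:design} holds with $q=4$. Fix $\ell$, and let $\vartheta_0$ converge to an interior point $\vartheta$. Put $J=\nu_\vartheta(b\,\partial_y\Phi\,g_2^T)$ and $V=\nu_\vartheta(b^2\partial_y\Phi\,\partial_y\Phi^T)$. Then $g_{2,\ell}=J^TV^{-1}b\,\partial_y\Phi$ is the orthogonal projection of $g_2$, in $L^2(\nu_\vartheta)$, on the span of $b\,\partial_y\Phi_1,\dots,b\,\partial_y\Phi_\ell$. The first-order condition for $\hat\beta$ and \eqref{eq:psi2} give
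\[
\sqrt T(\hat\beta-\beta_0)=\nu_\vartheta(g_{2,\ell}g_{2,\ell}^T)^{-1}\frac1{\sqrt n}\sum_{i<n}g_{2,\ell}(Z_i)\frac{W_{(i+1)\Delta}-W_{i\Delta}}{\sqrt\Delta}+o_\P(1).
\]
Since $\sqrt n\Delta\to0$, Lemma \ref{lem:newton} gives $\sqrt n\,\hat v_k=\Gamma_k^{-1}\sqrt nM_k+o_\P(1)$ for $k=1,3$.

The three leading terms are normalized sums of martingale differences with bounded fourth moments. Their conditional covariances converge, by \eqref{eq:etaexp} and \eqref{eq:lln}. So the normalized error converges in law to $\mathcal N(0,\Sigma_\ell(\vartheta))$, where $\Sigma_\ell(\vartheta)$ is the covariance of
\[
\Big(\nu_\vartheta(w_\ell g_1g_1^T)^{-1}(w_\ell g_1)(Z)\psi_1(N),\ \ \nu_\vartheta(g_{2,\ell}g_{2,\ell}^T)^{-1}g_{2,\ell}(Z)N_2,\ \ \nu_\vartheta(w_\ell g_3g_3^T)^{-1}(w_\ell g_3)(Z)\psi_3(N)\Big)
\]
and $(Z,N)$ has law $\nu_\vartheta\otimes\mathcal N$.

Let $\ell\to\infty$. Then $w_\ell\to1$ outside the nullcline, which is $\nu_\vartheta$-null. By \eqref{eq:total}, $g_{2,\ell}\to g_2$ in $L^2(\nu_\vartheta)$. The triple $(\psi_1(N),N_2,\psi_3(N))$ converges in $L^2$ to an orthonormal triple. Thus $\Sigma_\ell(\vartheta)\to\operatorname{diag}(I_1^{-1},I_2^{-1},I_3^{-1})$.

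For fixed $\ell$, the matrix $\Sigma_\ell$ is continuous and $\vartheta_0$ was allowed to vary. So the convergence in law is uniform, in the bounded Lipschitz metric, on the set of points at distance at least $1/\ell$ from the boundary of $\Theta$. It suffices to let $\ell_n\to\infty$ so slowly that, for large $n$, this uniform distance is at most $1/\ell_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In this section $\nu=\mathcal N$, its density is $\rho$, and
\[
A=\begin{pmatrix}0&\lambda\\-\lambda&-\gamma\end{pmatrix},\qquad h=\Delta/2,\qquad d=\operatorname{diag}(\Delta^{3/2},\Delta^{1/2}),\qquad D=d\,\nabla.
\]
The density $p_t(z,\cdot)$ is Gaussian, with mean $e^{tA}z$ and covariance $C_t=I-e^{tA}e^{tA^T}$. The reversed process has the kernel $p_t^*(w,z)=\rho(z)p_t(z,w)/\rho(w)$, which has the same form with $A^T$ in place of $A$. The following facts hold for both processes, by expansion of the exponentials.
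\begin{itemize}
\item The matrix $d^{-1}e^{sA}d$ is bounded for $|s|\le\Delta$.
\item For $t=h$ and $t=\Delta$, the matrix $d^{-1}C_td^{-1}$, its inverse and its derivatives in $(\lambda,\gamma)$ are bounded.
\item We have $p_t\le C(t\wedge1)^{-2}$ everywhere.
\end{itemize}

\subsubsection*{Regeneration}

Let $\mathcal C=d[-1,1]^2$, and choose $c_1>0$ such that $\rho(z)p_\Delta(z,z')\ge2c_1\Delta^{-2}$ on $\mathcal C\times\mathcal C$. We call $(Z_i,Z_{i+1})$ an edge. Given the path, mark each edge $(z,z')$ independently, with probability
\[
\frac{c_1\Delta^{-2}\one_{\mathcal C}(z)\one_{\mathcal C}(z')}{\rho(z)p_\Delta(z,z')}\le\frac12.
\]
This rule has the same form for the reversed process. An edge is marked with probability $\alpha=16c_1\Delta^2$. The unmarked transitions have a sub-Markov density $p^\circ\ge p_\Delta/2$.

The end point of a marked edge is uniform on $\mathcal C$ and independent of the past. So the strings of points between consecutive marked edges are independent and identically distributed. We call them \emph{tours}. The edges of a tour $e$ are the unmarked edges inside it, and Kac's formula reads
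\begin{equation}\label{eq:kac}
\E\sum_{(z,z')\in e}f(z,z')=\alpha^{-1}\iint f(z,z')\rho(z)p^\circ(z,z')\,dz\,dz'.
\end{equation}
Let $L$ be the number of edges up to and including the first marked one. Let $N$ be the number of tours delimited by marks among the first $n$ edges, and put $M=n\alpha$.

\begin{lemma}\label{lem:regen}
We have $\E_zL\le C\Delta^{-2}(1+\Delta|z|^2)$ and $\P(N\notin[M/2,2M])\le C/M$.
\end{lemma}

\begin{proof}
Given a mark, let $u_k$ be the probability that the $k$-th next edge is marked. Since $\mathcal C$ has area $4\Delta^2$, we have $u_k\le Ck^{-2}$ for $k\le m$. The Gaussian densities converge exponentially fast, so $|u_k-\alpha|\le C\Delta^2e^{-ck\Delta}$ for $k>m$. Thus $\sum_k|u_k-\alpha|\le C$. The number of marks among $n$ edges then has mean $M$ and variance at most $CM$. Chebyshev's inequality gives the second claim.

For the first claim, group the edges in blocks of $2m$. There is a constant $r_0$ such that
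\[
\E_z|Z_{2m}|^2\le(1-c)|z|^2+2\le|z|^2-1+3\,\one_{|z|\le r_0}.
\]
If a block starts in $\{|z|\le r_0\}$, the number $H$ of marks in its second half satisfies $\E H\ge c\Delta$ and $\E H^2\le\E H\,(1+2\sum_{k\le m}u_k)\le C\,\E H$. So the block contains a mark with probability at least $c\Delta$. The expected number of such blocks begun before the first mark is therefore at most $C/\Delta$. By the drift inequality and optional stopping, the expected total number of blocks begun is at most $|z|^2+C/\Delta$.
\end{proof}

\subsubsection*{Fields attached to a tour}

For a tour $e$ and $w,w'\in\R^2$, define
\begin{equation}\label{eq:field}
t_e(w,w')=\alpha\sum_{(z,z')\in e}\frac{p_h(z,w)}{\rho(w)}\,\frac{p_h(w',z')}{p^\circ(z,z')}.
\end{equation}
On the diagonal $w'=w$, put
\[
\fm=t_e,\qquad\mu=1-\fm,\qquad\fp=D_wt_e,\qquad\fj=D_{w'}t_e,\qquad\fc_{kl}=D_{w'_k}D_{w_l}t_e.
\]
These are functions of $e$ and $w$. By \eqref{eq:kac}, $\E t_e(w,w')=1$ for all $w,w'$. Hence $\mu$, $\fp$, $\fj$ and $\fc$ are centred.

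\begin{lemma}\label{lem:fields}
(i) If $\mathsf y$ is a component of $\fj$ or $\fc$, then $\E(\int f\,\mathsf y\,d\nu)^2\le C\alpha\,\nu(f^2)$ for all $f\in L^2(\nu)$.

(ii) If $|w|\le\Delta^{-1/2}$, then $\E\mu(w)^2+\E|\fp(w)|^2\le C/\rho(w)$.
\end{lemma}

\begin{proof}
Let $Z_{1/2}$ be the state at time $h$. Given $(Z_0,Z_1)=(z,z')$, it has the density
\[
\pi_{z,z'}(w)=\frac{p_h(z,w)p_h(w,z')}{p_\Delta(z,z')}.
\]
This density is Gaussian with precision matrix at most $Cd^{-2}$, so $\pi_{z,z'}\le C\Delta^{-2}$. Put $\xi=D_w\log p_h^*(w,z)$ and $\xi'=D_w\log p_h(w,z')$. Evaluated at $(z,w,z')=(Z_0,Z_{1/2},Z_1)$, and given $Z_{1/2}$, these are independent centred Gaussian vectors with bounded covariances.

(i) An edge $(z,z')$ of the tour contributes
\[
\alpha\,\frac{p_\Delta(z,z')}{p^\circ(z,z')}\,\E[f(Z_{1/2})\Upsilon\mid Z_0=z,Z_1=z'],
\]
where $\Upsilon=\xi'_k$ or $\Upsilon=\xi'_k\xi_l$. A marked edge contributes $0$. These contributions are martingale differences, because $\xi'$ is centred given $(Z_0,Z_{1/2})$. By \eqref{eq:kac} and Jensen's inequality, the second moment of their sum is at most $2\alpha\,\E[f(Z_{1/2})^2\Upsilon^2]\le C\alpha\,\nu(f^2)$.

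(ii) Fix $w$ and put $\zeta(z,z')=\alpha\,\pi_{z,z'}(w)(1+|\xi|)$. Then $\rho(w)(\fm+|\fp|)\le2\sum_e\zeta$, so it suffices to prove $\E(\sum_e\zeta)^2\le C\rho(w)$. By \eqref{eq:kac} and the bound $\alpha\pi_{z,z'}\le C$,
\begin{equation}\label{eq:zeta}
\E\sum_e\zeta^2\le C\rho(w),\qquad\E\sum_e\zeta(z,z')(1+\Delta|z'|^2)\le C\rho(w).
\end{equation}
The first bound controls the squares and the products of adjacent edges.

For the other products, let $u(z)=\E_z\zeta(z,Z_1)=\alpha p_h(z,w)(1+|\xi|)$. Since $\xi=d\,w-d\,C_h^{-1}(w-e^{hA}z)$ and $|d\,w|\le1$, we have $\int u(z)\,dz\le C\alpha$. Starting from $z'$, the expected sum of $\zeta$ over the remaining edges of the tour, the first one excepted, is at most
\[
\sum_{k\ge1}\E_{z'}[u(Z_k);L>k]\le C\alpha\Big(\sum_{k\le m}(k\Delta)^{-2}+\sum_{k>m}\P_{z'}(L>k-m)\Big)\le C(1+\Delta|z'|^2).
\]
The last step uses Lemma \ref{lem:regen}. The second bound in \eqref{eq:zeta} completes the proof.
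\end{proof}

\subsubsection*{Exchanging pieces of tours}

Fix $F$ with $|F|\le1$. Let $\mathsf k(e_0,\dots,e_r)$ be a function of $r+1\le M/2$ tours. Write $\mathcal U_N(\mathsf k)$ for its average over all ordered tuples of distinct tours among the first $N$, and define
\[
[\mathsf k]=\alpha^{-1}\E\big[F(\Pi_n)\,\one_{M/2\le N\le2M}\,N\,\mathcal U_N(\mathsf k)\big].
\]
This bracket is linear. It does not change if the arguments of $\mathsf k$ are permuted, or if an unused argument is added.

\begin{lemma}\label{lem:bracket}
(i) Inside a bracket, at any $w$, and next to any product of fields of the other tours, $\fc_{kl}(e_0)\,\fm(e_1)$ may be replaced by $\fj_k(e_0)\,\fp_l(e_1)$.

(ii) Let $\mathsf y$ be a component of $\fj$ or $\fc$, and let each $\mathsf x_a$ be $\mu$ or a component of $\fp$. If $r\ge1$, assume that $f$ is supported in $\{|w|\le\Delta^{-1/2}\}$. Then, for a constant $C_0\ge1$ that does not depend on $r$,
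\[
\Big[\int f\,\mathsf y(e_0)\prod_{a=1}^r\mathsf x_a(e_a)\,d\nu\Big]^2\le C_0\,n\Big(\frac{C_0(r+1)}M\Big)^r\nu(f^2\rho^{-r}).
\]
\end{lemma}

\begin{proof}
(i) Write the expectation as a sum over the positions of the marks and an integral over $(z_0,\dots,z_n)$. The density is $\rho(z_0)$, times a factor $p^\circ(z,z')$ for each unmarked edge, times a factor $c_1\Delta^{-2}\one_{\mathcal C}(z)\rho(z)^{-1}\one_{\mathcal C}(z')$ for each marked edge.

By \eqref{eq:field}, $\fc_{kl}(e_0)\fm(e_1)$ is a sum over the choice of an edge $(z,z')$ in $e_0$ and an edge $(\bar z,\bar z')$ in $e_1$. The denominators in \eqref{eq:field} cancel the two factors $p^\circ$ of these edges. What is left in their place is
\[
\alpha^2\;D_{w_l}\frac{p_h(z,w)}{\rho(w)}\cdot D_{w_k}p_h(w,z')\cdot\frac{p_h(\bar z,w)}{\rho(w)}\cdot p_h(w,\bar z').
\]
Now exchange the part of $e_0$ that starts at $z'$ with the part of $e_1$ that starts at $\bar z'$. This is an involution on marked paths with two chosen edges. It only permutes the variables, so it preserves Lebesgue measure and $\Pi_n$. It also preserves $N$ and the other tours. The product of the remaining factors of the density is unchanged, since the factor of a marked edge is a function of its first point times a function of its second point.

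After the exchange, the chosen edges are $(z,\bar z')$ and $(\bar z,z')$. The displayed product is the corresponding term of $\fp_l(e_0)\fj_k(e_1)$. Permuting the two arguments gives the claim.

(ii) The kernel $\mathsf k$ in the bracket is centred in each argument. Condition on $e_1,\dots,e_r$, apply Lemma \ref{lem:fields}(i), and then apply Lemma \ref{lem:fields}(ii) to each of these independent tours. This gives $\E\mathsf k^2\le\alpha C^{r+1}\nu(f^2\rho^{-r})$.

For independent tours and deterministic $j\ge r+1$, the sequence $\mathcal U_j(\mathsf k)$ is a reverse martingale \citep[Section 5.1]{Ser}. Terms with different sets of tours are orthogonal, so $\E\,\mathcal U_j(\mathsf k)^2\le\binom j{r+1}^{-1}\E\mathsf k^2$. By Doob's inequality,
\[
[\mathsf k]^2\le\frac{4M^2}{\alpha^2}\,\E\sup_{j\ge M/2}\mathcal U_j(\mathsf k)^2\le\frac{16M^2}{\alpha^2}\Big(\frac{2(r+1)}M\Big)^{r+1}\E\mathsf k^2.
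\]
The claim follows, because $M/\alpha=n$ and $r+1\le2^r$.
\end{proof}

\subsubsection*{Reduction of the score to the tours}

A dot denotes the derivative in $\lambda$ or in $\gamma$. The initial law does not depend on these parameters. So the derivative of $\E F(\Pi_n)$ is $\E[F(\Pi_n)S]$, where $S=\sum_{i<n}s(Z_i,Z_{i+1})$ and $s=\dot p_\Delta/p_\Delta$. Let $R=e^{\Delta A}=\operatorname{Cov}(Z_1,Z_0)$, and define $B$ by
\[
d\,B\,d=e^{-hA}\dot Re^{-hA}=\int_{-h}^he^{uA}\dot Ae^{-uA}\,du=\Delta\dot A+O(\Delta^3).
\]
Then
\begin{equation}\label{eq:B}
B=O(1)\quad\text{for }\gamma,\qquad B=\frac1\Delta\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(1)\quad\text{for }\lambda.
\end{equation}

For a Gaussian density, the derivative with respect to an off-diagonal covariance is the corresponding mixed second derivative \citep{Pla}. Thus $\rho\,\dot p_\Delta=\sum_{k,l}\dot R_{kl}\,\partial_{z'_k}\partial_{z_l}(\rho\,p_\Delta)$. We insert
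\[
\rho(z)p_\Delta(z,z')=\int p_h^*(w,z)p_h(w,z')\,\nu(dw),
\]
and use $\nabla_wp_h=-e^{hA^T}\nabla_{z'}p_h$ and $\nabla_wp_h^*=-e^{hA}\nabla_zp_h^*$. The result is
\begin{equation}\label{eq:score}
\dot p_\Delta(z,z')=\sum_{k,l}B_{kl}\int D_{w_l}\frac{p_h(z,w)}{\rho(w)}\;D_{w_k}p_h(w,z')\,\nu(dw).
\end{equation}
The formula for the Fisher information of a Gaussian law also gives
\[
\E_zs(z,Z_1)^2=|C_\Delta^{-1/2}\dot Rz|^2+\tfrac12\operatorname{tr}\big((C_\Delta^{-1}\dot C_\Delta)^2\big)\le C(1+\varkappa|z|^2),
\]
where $\varkappa=\Delta$ for $\gamma$ and $\varkappa=1/\Delta$ for $\lambda$. Hence $\E S^2\le Cn(1+\varkappa)$, which gives the first term of each minimum in the theorem. It also gives the second terms when $M$ is bounded, so we assume from now on that $M$ is large.

Put $s^\circ=\dot p_\Delta/p^\circ$ on unmarked edges and $s^\circ=0$ on marked edges, and let $S^\circ$ be the sum of $s^\circ$ over the first $n$ edges. Its conditional mean given the path is $S$, so $\E[FS]=\E[FS^\circ]$. The $s^\circ$ are martingale differences, with at most twice the conditional variance of $s$. By \eqref{eq:score}, their sum over a tour is $\alpha^{-1}\sum_{k,l}B_{kl}\int\fc_{kl}\,d\nu$.

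Three error terms remain. First, by Lemma \ref{lem:regen} and the Cauchy--Schwarz inequality,
\[
\E\big[|S^\circ|;N\notin[M/2,2M]\big]\le C\sqrt{n(1+\varkappa)/M}\le C\Delta^{-1}\sqrt{1+\varkappa}.
\]
Second, the sum of $s^\circ$ before the first mark has second moment at most
\[
C\,\E\sum_{i<L\wedge n}(1+\varkappa|Z_i|^2)\le C(1+\varkappa\log n)\Delta^{-2}.
\]
Here we used Lemma \ref{lem:regen} and $n\,\E[|Z_0|^2;|Z_0|^2>8\log n]\le C$. Third, the sum after the last mark obeys the same bound by time reversal, since $s$ is also the score of the reversed kernel. Altogether,
\begin{equation}\label{eq:reduction}
\E[F(\Pi_n)S]=\sum_{k,l}B_{kl}\Big[\int\fc_{kl}\,d\nu\Big]+O\big(\Delta^{-1}\sqrt{1+\varkappa\log n}\big).
\end{equation}
By \eqref{eq:design}, $\log n$ is of order $\log(1/\Delta)$. So the remainder is within the bounds of the theorem.

\subsubsection*{The bound for $\gamma$}

The set $\mathcal D=\{\rho\ge1/M\}$ is a disc contained in $\{|w|\le\Delta^{-1/2}\}$. Its area is at most $C\log M$, and $\nu(\mathcal D^c)\le C/M$. Inside $\mathcal D$, we write $1=\mu(e_1)+\fm(e_1)$ and use Lemma \ref{lem:bracket}(i):
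\[
\Big[\int\fc_{kl}\,d\nu\Big]=\Big[\int_{\mathcal D^c}\fc_{kl}\,d\nu\Big]+\Big[\int_{\mathcal D}\fc_{kl}(e_0)\mu(e_1)\,d\nu\Big]+\Big[\int_{\mathcal D}\fj_k(e_0)\fp_l(e_1)\,d\nu\Big].
\]
By Lemma \ref{lem:bracket}(ii), the square of the first term is at most $Cn/M$, and the squares of the other two are at most $C(n/M)\log M$. Thus
\begin{equation}\label{eq:cbound}
\Big|\Big[\int\fc_{kl}\,d\nu\Big]\Big|\le C\Delta^{-1}\sqrt{\log M}.
\end{equation}
With \eqref{eq:B} and \eqref{eq:reduction}, this proves the bound for $\gamma$.

\subsubsection*{The bound for $\lambda$}

Inequality \eqref{eq:cbound} handles the bounded part of $B$. With $\omega=\fc_{12}-\fc_{21}$, it remains to prove
\begin{equation}\label{eq:goal}
\Big|\Big[\int\rho\,\omega\,dw\Big]\Big|\le C\Delta^{-1/2}\log n.
\end{equation}
This is smaller than \eqref{eq:cbound} by a factor of about $\sqrt\Delta$. The gain comes from the fact that $\omega$ is a curl. Differentiation along the diagonal gives
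\[
D\fm=\fp+\fj,\qquad\omega=D_2\fj_1-D_1\fj_2.
\]
With the notation $u\wedge u'=u_1u_2'-u_2u_1'$, integration by parts reads
\begin{equation}\label{eq:ibp}
\int f\,\omega\,dw=-\int\fj\wedge Df\,dw.
\end{equation}

Let $r_*=\lceil\log_2(1/\Delta)\rceil$ and $\rho_*=4C_0(r_*+1)/M$. If $\rho_*>1/20$, then $M\le C\log n$ and the bound $C\sqrt{n/\Delta}$ already proves the theorem. So we assume $\rho_*\le1/20$, which implies $r_*+1\le M/2$. Split $\rho=\rho_1+\rho_2$, with $\rho_2=\rho\,\chi(\rho/\rho_*)$. Then $\rho_1$ is supported in $\{\rho\ge\rho_*\}\subset\mathcal D$, the function $\rho_2$ is supported in $\{\rho\le2\rho_*\}$, and
\[
|D\rho_1|+|D\rho_2|\le C\sqrt\Delta\,|w|\,\rho.
\]
By \eqref{eq:ibp} and Lemma \ref{lem:bracket}(ii) with $r=0$,
\begin{equation}\label{eq:outer}
\Big[\int\rho_2\,\omega\,dw\Big]^2\le Cn\Delta\,\nu\big(|w|^2\one_{\rho\le2\rho_*}\big)\le Cn\Delta\rho_*\log n\le C\Delta^{-1}\log^2n.
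\end{equation}

For the part $\rho_1$, let $\mu^{(r)}=\mu(e_1)\cdots\mu(e_r)$, with $\mu^{(0)}=1$, and put
\[
\Omega_r=\Big[\int\rho_1\,\omega(e_0)\,\mu^{(r)}\,dw\Big],\qquad J_r=\Big[\int\big(\fj(e_0)\wedge D\rho_1\big)\,\mu^{(r)}\,dw\Big].
\]
For $r<r_*$ we have
\begin{align*}
\Omega_r-\Omega_{r+1}&=\Big[\int\rho_1\,\omega(e_0)\,\fm(e_{r+1})\,\mu^{(r)}dw\Big]
=\Big[\int\rho_1\,\fj(e_0)\wedge\fp(e_{r+1})\,\mu^{(r)}dw\Big]\\
&=\Big[\int\rho_1\,\fj(e_0)\wedge D\fm(e_{r+1})\,\mu^{(r)}dw\Big]
=-\frac1{r+1}\Big[\int\rho_1\,\fj(e_0)\wedge D\mu^{(r+1)}\,dw\Big]\\
&=\frac{\Omega_{r+1}+J_{r+1}}{r+1}.
\end{align*}
The second equality is Lemma \ref{lem:bracket}(i). The third holds because $\fj(e_0)\wedge\fj(e_{r+1})$ changes sign when the two tours are permuted. The fourth uses $D\fm=-D\mu$ and the symmetry in $e_1,\dots,e_{r+1}$. The last is \eqref{eq:ibp} with $f=\rho_1\mu^{(r+1)}$. Hence $(r+1)\Omega_r=(r+2)\Omega_{r+1}+J_{r+1}$, and summing over $r$ gives
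\begin{equation}\label{eq:telescope}
\Omega_0=(r_*+1)\,\Omega_{r_*}+\sum_{r=1}^{r_*}J_r.
\end{equation}

On $\{\rho\ge\rho_*\}$ we have $|w|^2\le C\log n$, and $C_0(r+1)/(M\rho)\le1/4$ for $r\le r_*$. This set has area at most $C\log n$. For $1\le r\le r_*$, Lemma \ref{lem:bracket}(ii) therefore gives
\[
\Omega_r^2\le C\Delta^{-2}(r+1)4^{-r}\log n,\qquad J_r^2\le C\Delta^{-1}(r+1)4^{-r}\log^2n.
\]
Since $4^{-r_*}\le\Delta^2$, the first term in \eqref{eq:telescope} is $O(\log^2n)$. The sum of the $J_r$ is $O(\Delta^{-1/2}\log n)$. Together with \eqref{eq:outer}, this proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:lower}. \qed

\end{document}
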